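\documentclass[11pt,letterpaper]{article}
\usepackage[vmargin=1.1in,hmargin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,microtype,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\U}{\mathcal{U}}
\setlist{noitemsep}

\begin{document}

\begin{flushleft}
{\LARGE\textbf{Deterministic Spectral Sparsification\\ in Constant Rounds of the Congested Clique}\par}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
We give a deterministic $O(1/\eps^2)$-round algorithm in the congested clique after which every node knows a graph with $O(n/\eps^2)$ edges whose Laplacian is within a factor $1\pm\eps$ of the Laplacian of the input. The input is any undirected graph with polynomially bounded positive integer weights. For fixed $\eps$, all cuts, maximum flow values and effective resistances can therefore be approximated simultaneously in a constant number of rounds. The best deterministic algorithm in the literature takes $n^{o(1)}$ rounds and loses a factor $n^{o(1)}$. For $\eps=\omega(n^{-1/4})$, our round complexity is optimal among deterministic algorithms. The algorithm uses the unbounded local computation that the model allows, and its output need not be a subgraph of the input.

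\section{Introduction}

\paragraph{Sparsification in the congested clique.}
In the \emph{congested clique}~\cite{lotker}, the $n$ vertices of an input graph are processors that initially know their incident edges. In one round, every pair of nodes may exchange a \emph{word} of $O(\log n)$ bits, and local computation is free. Any $O(n)$ words can be made known to all nodes in constant rounds~\cite{lenzen}. A problem is thus solved once the input has been replaced by a summary of linear size that preserves the answer.

Korhonen~\cite{korhonen} gave a deterministic way to approach such a summary for minimum spanning trees. One splits the vertices into classes, and keeps only a minimum spanning forest between each pair of classes. This takes the average degree from $d$ to $O(\sqrt d)$, so it reaches $n^{1+\gamma}$ edges in constant rounds for any fixed $\gamma>0$, and $O(n)$ edges in $O(\log\log n)$ rounds. Nowicki~\cite{nowicki}, following the randomised algorithm of Jurdzi\'nski and Nowicki~\cite{jn}, combined this step with the contraction of components to solve MST deterministically in $O(1)$ rounds.

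\paragraph{Spectral sparsification.}
A spanning forest records which cuts are empty. There is also a summary of linear size that approximates the weight of every cut. A graph $H$ on the vertex set of $G$ is an \emph{$\eps$-sparsifier} of $G$~\cite{st} if their Laplacians satisfy
\[(1-\eps)L_G\preceq L_H\preceq(1+\eps)L_G\,.\]
Batson, Spielman and Srivastava~\cite{bss} proved that every weighted graph on $n$ vertices has an $\eps$-sparsifier that is a reweighted subgraph with $O(n/\eps^2)$ edges; we call it a \emph{BSS sparsifier}. Contracting components destroys the information that a sparsifier has to keep. We show that constant rounds suffice nevertheless.

\begin{theorem}\label{thm}
Let $G$ be an undirected graph with positive integer weights bounded by $n^{O(1)}$, and let $0<\eps\le1/2$. There is a deterministic congested clique algorithm, with unbounded local computation, after which all nodes know the same $\eps$-sparsifier $H$ of $G$ with $O(n/\eps^2)$ edges. It takes $O(1/\eps^2)$ rounds. The graph $H$ has positive weights, but need not be a subgraph of $G$.
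\end{theorem}

For fixed $\eps$, every node thus learns in constant rounds a $(1\pm O(\eps))$-approximation of every cut, and of the maximum flow value and effective resistance between every two vertices. By exhaustive search in $H$, the nodes also agree on $(1\pm O(\eps))$-approximate solutions to problems such as maximum cut, sparsest cut and minimum bisection.

The number of rounds is optimal. For $\eps=\omega(n^{-1/4})$, any encoding of graphs that determines all cuts within a factor $1\pm\eps$ needs $\Omega(n\log n/\eps^2)$ bits~\cite[Theorem~3.2]{ckst}. After $r$ rounds of a deterministic algorithm, a node has seen only $O((r+1)n\log n)$ bits. We leave open whether Theorem~\ref{thm} can be achieved with a subgraph, or with polynomial local computation. Our constants are very large.

\paragraph{Earlier bounds.}
Forster and de Vos~\cite{fvdet} compute deterministically, in $n^{o(1)}$ rounds, a graph with $O(n\log^2n)$ edges that approximates $G$ within a factor $n^{o(1)}$. Their output is not a subgraph either. Randomised algorithms give $(1\pm\eps)$-approximations with $n\operatorname{polylog}n$ edges in polylogarithmic rounds~\cite{kx,fvbcc}. Linear sketches~\cite{agm,klmms} lead to constant-round randomised algorithms when a machine may receive $n\operatorname{polylog}n$ words per round, see e.g.~\cite{aklp}; this exceeds the bandwidth of the congested clique. Finally, one can put BSS sparsifiers in place of the forests in Korhonen's algorithm, which gives $O(\log\log n)$ rounds for fixed $\eps$. We have not seen this stated, but we regard it as the natural baseline.

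\paragraph{Our approach.}
Consider a chain of random samples of $G$, each obtained from the previous one by halving, and ending with $O(n)$ edges. The last sample is not a sparsifier. However, we show that halving a sample of average degree $t$ causes an error of only $t^{-\Omega(1)}$ once $n/t^{\Omega(1)}$ of its coin flips have been corrected, and that a constant number of Korhonen's steps suffices to find the corrections. The samples do not depend on the corrections, so all halvings can be repaired at the same time. Both the errors and the numbers of corrections form geometric series.

These errors are measured relative to the samples, which may be much larger than $G$ in some directions. We therefore run the construction twice. The first run gives a family of upper bounds on $L_G$ whose average is $O(1)\cdot L_G$, and the second uses them to trim the samples. To remove the randomness, we first reduce the input to $n^{1.01}$ edges. There are then so few inputs that $O(n^{0.1})$ fixed seeds serve them all, and we can try every seed in parallel.

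Several ingredients are borrowed. Sampling by connectivity and by leverage comes from~\cite{bk,fhhp,ss}, nested samples are standard in sketching~\cite{agm}, and the choice of seeds follows Newman~\cite{newman}. Lemma~\ref{lem:barrier} adapts the online barrier argument of Cohen, Musco and Pachocki~\cite{cmp}, which builds on~\cite{bss,ls}; Reis and Rothvoss~\cite{rr} prove a related statement for Gaussian vectors. Preconditioning by a maximum spanning forest is due to Vaidya, see~\cite{support}.

\section{Deterministic Spectral Sparsification}

For an edge $e=\{i,j\}$ of weight $w_e$, let $L_e$ be the rank-one matrix with $v^TL_ev=w_e(v_i-v_j)^2$. For $x\in\R^E$ we write $L(x)=\sum_ex_eL_e$, and we write $L=L(\mathbf 1)$ for the Laplacian of $G=(V,E)$. The notation $\pm M\preceq N$ means $-N\preceq M\preceq N$. We say that $M\preceq N$ \emph{on} a subspace $X$ if $v^TMv\le v^TNv$ for all $v\in X$. We assume throughout that $n$ exceeds a sufficiently large constant.

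If $\eps\le1/n$, we can broadcast all of $G$, so assume $\eps>1/n$. The non-zero eigenvalues of a Laplacian are at least $n^{-2}$ times its smallest edge weight. Hence the weights of any sparsifier of a graph with word-size weights can be rounded to word size, at a relative error of $n^{-10}$. We do this without further mention.

\subsection{Reduction to the main lemma}

We use Lenzen's deterministic protocols~\cite{lenzen}, which route or sort $O(n)$ words per node in $O(1)$ rounds. The following is Korhonen's step, in a form that applies to any edge set. Parallel edges are allowed.

\begin{lemma}\label{lem:blocks}
Let $1\le d\le n$ and let $b\ge1$ be an integer. In $O(b)$ rounds, a set of at most $nd$ edges can be partitioned into \emph{blocks}, each known to one node, so that the numbers of vertices touched by the blocks sum to $O\bigl(n(1+\sqrt{d/b})\bigr)$.
\end{lemma}

\begin{proof}
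Split $V$ into $\ell=\lceil\sqrt{d/b}\rceil$ classes of size at most $\lceil n/\ell\rceil$, and label each edge by the classes of its endpoints. Sort the edges by label, cut the list into segments of $bn$ edges, and send each segment to its own node. A block consists of the edges of one segment that have the same label. There are at most $\ell^2+\lceil d/b\rceil\le2\ell^2$ blocks, and each touches at most $4n/\ell$ vertices.
\end{proof}

Replacing each block by a BSS sparsifier of accuracy $\delta$ gives a $\delta$-sparsifier with at most $Cn(1+\sqrt{d/b})/\delta^2$ edges, for a constant $C$. We call this a \emph{sparsification step}.

\begin{lemma}\label{lem:finish}
If a graph has at most $nd$ edges, where $1\le d\le n$, then all nodes can learn an $\eps$-sparsifier of it with $O(n/\eps^2)$ edges in $O(\eps^{-2}+\log d)$ rounds.
\end{lemma}

\begin{proof}
Let $D_j=32^{j+1}C/\eps^2$. A sparsification step with $\delta_j=2^{-j}\eps/4$ and $b_j=\lceil D_{j+1}/64^j\rceil$ turns at most $nD_{j+1}$ edges into at most $2\cdot8^jCn/\delta_j^2=nD_j$ edges. Apply these steps for $j=J-1,\dots,0$, where $J=O(\log d)$ satisfies $D_J\ge d$, and broadcast the result. We have $\sum_j\delta_j\le\eps/2$ and $b_j=O(1+2^{-j}/\eps^2)$.
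\end{proof}

We will run the main part of the algorithm on many subgraphs at once. We therefore describe it for at most $n^{1/4}$ \emph{machines}, each of which may send and receive $O(n)$ words in one \emph{step}. Lenzen's routing simulates a step in $O(1)$ rounds. The following tasks take $O(1)$ deterministic steps:
\begin{itemize}
\item sorting~\cite{goodrich}, and hence Lemma~\ref{lem:blocks} with $b=1$, on $O(d)$ machines;
\item copying a list of $O(n)$ words to many machines, or adding up such lists held by many machines, by dividing the coordinates evenly among the machines involved;
\item computing a maximum spanning forest of a graph with $nd$ edges, on $O(d)$ machines~\cite[Corollary~2.4]{nowicki}.
\end{itemize}

\begin{lemma}[Main lemma]\label{lem:main}
Let $G$ be a simple graph with $n$ vertices, at most $n^{1.01}$ edges and positive word-size weights. In $O(1)$ deterministic steps, $n^{1/4}$ machines can compute a vector $x\in\mathbb Z^E$, possibly with negative entries, such that $\pm(L(x)-L)\preceq\eps L$. It has $O(n\eps^{-512})$ non-zero entries, each of word size. The number of steps does not depend on $\eps$.
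\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm}]
It suffices to obtain error $O(\eps)$ for $\eps\le1/3$. If $\eps\le1/\sqrt{\log n}$, we apply Lemma~\ref{lem:finish} with $d=n$. Otherwise, eight sparsification steps with $b=1$ and $\delta=\eps$ leave $O(n^{1+1/256}/\eps^4)\le n^{1.005}$ edges.

Split $V$ evenly into $\ell=\lceil\eps^{-512}\rceil\le\operatorname{polylog}n$ classes. The edges between two given classes, or inside one class, form a \emph{piece}. Padded with isolated vertices, a piece has $n'=2\lceil n/\ell\rceil$ vertices and at most $(n')^{1.01}$ edges. Since $\ell^2n^{1/4}\le n$, we can apply Lemma~\ref{lem:main} to all pieces in parallel, on disjoint sets of nodes.

The vector $x$ for a piece has $O(n'\eps^{-512})=O(n)$ non-zero entries, so one node can learn $L(x)$. This node searches exhaustively for a graph with $O(n'/\eps^2)$ edges and positive word-size weights whose Laplacian lies between $(1-3\eps)L(x)$ and $(1+3\eps)L(x)$. A BSS sparsifier of the piece is such a graph, so the search succeeds. The union of the graphs found is an $O(\eps)$-sparsifier of $G$ with $O(n\ell/\eps^2)$ edges. Lemma~\ref{lem:finish} now finishes in $O(1/\eps^2)$ rounds.
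\end{proof}

The rest of the paper proves Lemma~\ref{lem:main}.

\subsection{Leverage}

Let $A$ and $N$ be positive semidefinite, where $A$ has rank one and its image lies in that of $N$. For a subspace $X$, let $\tau_X(A;N)$ be the least $\tau\ge0$ such that $A\preceq\tau N$ on $X$. For $X=\R^V$ we omit the subscript and call this the \emph{leverage} of $A$ in $N$. We write $\tau_e=\tau(L_e;L)\le1$.

\begin{lemma}\label{lem:lev}
Let $A_1,A_2,\dots$ be matrices as above, and let $X$ be a subspace.
\begin{enumerate}[label=(\alph*)]
\item If $\sum_iA_i\preceq N$, then $\sum_i\tau(A_i;N)\le\operatorname{rank}N$, and the non-negative differences $\tau(A_i;N)-\tau_X(A_i;N)$ sum to at most $\operatorname{codim}X$.
\item For every $r>0$, we have $\sum_iA_i\preceq\frac1r\bigl(\sum_i\tau_X(A_i;N)\bigr)N$ on a subspace of codimension at most $r+\operatorname{codim}X$.
\end{enumerate}
\end{lemma}

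\begin{proof}
Write $A_i=N^{1/2}a_ia_i^TN^{1/2}$ with $a_i$ in the image of $N$, and let $\Pi$ be the orthogonal projection onto $N^{1/2}X$. Then $\tau(A_i;N)=\|a_i\|^2$ and $\tau_X(A_i;N)=\|\Pi a_i\|^2$. In (a), the two sums are the traces of $\sum_ia_ia_i^T\preceq I$ on the image of $N$ and on the orthogonal complement of $N^{1/2}X$ in that image. In (b), at most $r$ eigenvalues of $\Pi(\sum_ia_ia_i^T)\Pi$ exceed $1/r$ times its trace. Take those $v\in X$ for which $N^{1/2}v$ is orthogonal to the corresponding eigenvectors.
\end{proof}

High connectivity does not imply low leverage, but it does so on a large subspace.

\begin{lemma}\label{lem:ground}
Let $k\ge1$, let $W$ contain each vertex independently with probability $1/k$, and let $X$ be the space of vectors that vanish on $W$. If every cut of a graph $B$ that separates the endpoints of $e$ has weight at least $\lambda>0$, then $\E\,\tau_X(L_e;L_B)\le2kw_e/\lambda$.
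\end{lemma}

\begin{proof}
Let $e=\{i,j\}$. Take an $i$--$j$ flow of value $\lambda$ in $B$, with the weights as capacities, and decompose it into simple paths $P$ carrying amounts $\phi_P$. If $P$ meets $W$, let $P'$ consist of its edges before its first vertex in $W$ and after its last one. Otherwise let $P'=P$. Then $\E|P'|\le2k$. For $v\in X$, the differences of $v$ along the edges of $P'$ sum to $v_i-v_j$. The Cauchy--Schwarz inequality and the capacity constraints give
\[\lambda^2(v_i-v_j)^2\le\Bigl(\sum_P\phi_P|P'|\Bigr)\,v^TL_Bv\,,\]
and the expectation of the first factor is at most $2k\lambda$.
\end{proof}

The next lemma says that a random sum is well behaved after a few terms are deleted. Unlike a matrix Chernoff bound, it has no dependence on the dimension.

\begin{lemma}\label{lem:barrier}
Let $A_i$ be positive semidefinite matrices of rank one with $\sum_iA_i\preceq N$, and let $q\ge1$.
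\begin{enumerate}[label=(\alph*)]
\item Suppose that $\tau(A_i;N)\le\eta$ for all $i$. Let $0<\theta\le1$, and let $\sigma_i$ be independent uniform signs. There is a random set $J$ with $\Pr[i\in J]\le2(8q\eta/\theta^2)^q$ such that always $\pm\sum_{i\notin J}\sigma_iA_i\preceq2\theta N$.
\item Suppose that $\tau(A_i;N)\le p_i\le1$. Let $\kappa>0$, and let the $y_i$ be independent, equal to $1/p_i$ with probability $p_i$ and to $0$ otherwise. There is a random set $J$ with $\E|J|\le(8q/\kappa)^q\sum_ip_i$ such that always $\sum_{i\notin J}y_iA_i\preceq(\kappa+2)N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Changing coordinates on the image of $N$, we may assume $N=I$ and $A_i=a_ia_i^T$. Suppose that independent random variables $c_i$ and thresholds $r_i>0$ satisfy
\begin{equation}\label{eq:cond}
|c_i|\,r_i\le\frac1{4q}\qquad\text{and}\qquad4qr_i\,\E c_i^2\le\E c_i\,.
\end{equation}
Taylor's theorem gives $(1+s)^{-q}\le1-qs+4q^2s^2$ for $|s|\le1/(4q)$. Hence $\E(1+c_i\rho)^{-q}\le1$ whenever $0\le\rho\le r_i$.

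Start with $M=\kappa I$ and process the indices in order, writing $\rho_j=a_j^TM^{-1}a_j$ for the current $M$. If $\rho_i>r_i$ when $i$ is reached, we skip $i$. We may also skip it for any other reason that depends only on the past. Otherwise we add $c_iA_i$ to $M$, which stays positive definite because $1+c_i\rho_i>0$. By the Sherman--Morrison formula, this update multiplies $\rho_j$ by
\[1-\gamma+\frac{\gamma}{1+c_i\rho_i}\,,\qquad\text{where }\gamma=\frac{(a_j^TM^{-1}a_i)^2}{\rho_i\rho_j}\in[0,1]\,.\]
By convexity, the $q$th power of this factor has conditional expectation at most $1$. Thus each $\rho_j^q$ is a supermartingale, and Markov's inequality gives
\begin{equation}\label{eq:skip}
\Pr[\rho_i>r_i\text{ when $i$ is reached}]\le\bigl(\|a_i\|^2/(\kappa r_i)\bigr)^q\,.
\end{equation}

For (a), run two such processes with $\kappa=\theta$ and $r_i=\theta/(8q)$, one with $c_i=\theta+\sigma_i$ and one with $c_i=\theta-\sigma_i$. Condition~\eqref{eq:cond} holds for both. Skip $i$ in both, and put it in $J$, if either threshold is exceeded. At the end, both matrices $\theta I+\sum_{i\notin J}(\theta\pm\sigma_i)A_i$ are positive definite. Together with~\eqref{eq:skip}, this proves (a).

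For (b), take $c_i=2-y_i$ and $r_i=p_i/(8q)$. Then $\E c_i=1$ and $\E c_i^2=1/p_i$, so~\eqref{eq:cond} holds. Let $J$ consist of the skipped indices with $y_i\ne0$. The decision to skip $i$ is independent of $y_i$, so~\eqref{eq:skip} gives the bound on $\E|J|$. The matrix bound holds because the final $M$ is positive definite.
\end{proof}

\subsection{Seeds and sampling rates}

From now on, $G$ is as in Lemma~\ref{lem:main}. Let $Q$ be the power of two with $n^{0.01}\le Q<2n^{0.01}$, so that $|E|\le nQ$. A \emph{seed} assigns two numbers $\xi_e,\chi_e\in\{1,\dots,Q\}$ to every pair $e$ of vertices. In a \emph{random} seed, these numbers are independent and uniform.

An event is \emph{almost certain} if it fails with probability at most $n^{O(1)}\exp(-n^{0.96})$. Consider a function of at most $nQ$ independent variables that changes by at most $1$ when one variable changes. By McDiarmid's inequality~\cite{mcdiarmid}, it exceeds its expectation by more than $n/Q$ with probability at most $\exp(-2n/Q^3)$, so almost certainly it does not. We refer to this as \emph{concentration}.

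\begin{lemma}\label{lem:seeds}
Suppose that an algorithm takes $G$ and a seed, and that for every $G$ it almost certainly accepts a random seed. Then there is a list of $T=Q^{10}$ seeds such that
\begin{enumerate}[label=(\alph*)]
\item for every $G$, at least half of the seeds in the list are accepted, and
\item for all pairs $e\ne f$ and all values $a,b$, the fraction of seeds in the list with $\xi_e=a$ and $\xi_f=b$ lies between $1/(2Q^2)$ and $2/Q^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the seeds independently at random. For a fixed $G$, property (a) fails with probability at most $2^T\exp(-n^{0.95}T/2)\le\exp(-n^{1.04})$, and there are at most $2^{n^{1.02}}$ inputs $G$. Each of the polynomially many counts in (b) has expectation $Q^8$, so (b) holds with probability $1-o(1)$ by a Chernoff bound.
\end{proof}

The list does not depend on $G$, so all machines can find the lexicographically first such list without communication. By (b), each value of $\xi_e$ occurs in a fraction between $1/(2Q)$ and $2/Q$ of its seeds. We use three lists in succession. When we choose one, the earlier lists are already fixed, so everything computed from them is a function of $G$ alone.

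\begin{definition}
Rates $p_e\in[1/Q,1]$ for $e\in E$ are \emph{admissible} if they are powers of two, $\sum_ep_e\le80n$, and for every $k\ge1$ we have
\[\sum_{e\,:\,\tau_e>kp_e}\tau_e\le8n/k\,.\]
\end{definition}

\begin{lemma}\label{lem:rates}
Admissible rates can be computed in $O(1)$ steps on $O(TQ)$ machines.
\end{lemma}

\begin{proof}
Take a list satisfying Lemma~\ref{lem:seeds}(b). For each seed, compute a maximum spanning forest with respect to the priorities $w_e/\xi_e$, as used in priority sampling~\cite{dlt}. Let $\varphi_e$ be the fraction of these forests that contain $e$, and let $p_e$ be the least power of two that is at least $\min(1,32\varphi_e+8/Q)$. Since $\sum_e\varphi_e\le n$, we have $\sum_ep_e\le80n$.

Fix an edge $e$ and a minimum cut separating its endpoints. Let $\lambda\ge w_e$ be the weight of the cut, and let $a=\lfloor Qw_e/(8\lambda)\rfloor$. If $\xi_e\le a$, then $e$ has priority at least $8\lambda/Q$. Another edge $f$ of the cut reaches this priority for at most $Qw_f/(8\lambda)$ values of $\xi_f$. If $e$ is the only edge of the cut to reach it, then $e$ is in the forest. Therefore
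\[\varphi_e\ge\frac a{2Q}-\sum_fa\cdot\frac{Qw_f}{8\lambda}\cdot\frac2{Q^2}\ge\frac a{4Q}\ge\frac{w_e}{32\lambda}-\frac1{4Q}\,,\]
and so $p_e\ge w_e/\lambda$.

The last condition of admissibility is trivial for $k<4$, as $\sum_e\tau_e\le n$. For $k\ge4$, Lemma~\ref{lem:ground} with parameter $k/4$ gives $\E\,\tau_X(L_e;L)\le kp_e/2$. An edge with $\tau_e>kp_e$ thus has $\tau_e\le2\,\E[\tau_e-\tau_X(L_e;L)]$. By Lemma~\ref{lem:lev}(a), these terms sum to at most $2\,\E|W|=8n/k$.
\end{proof}

\subsection{Repairing one halving}

Halving a set of edges at random, and doubling the weights of the survivors, adds $\sum_e\sigma_eL_e$ to the Laplacian, where the $\sigma_e$ are random signs. We now make this sum small by changing a sublinear number of coefficients, even though its terms do not fit on one machine. In this subsection, $L_e$ refers to the weight of $e$ in the graph $S$.

\begin{lemma}\label{lem:repair}
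Let $1\le t\le Q$, and let $S$ be a reweighted subgraph of $G$ with $O(nt)$ edges and word-size weights. Let $F$ be a set of edges of $S$, and let $\sigma\in\{-1,1\}^F$. In $O(1)$ steps, $O(Q)$ machines can compute $g\in\{-1,0,1\}^F$ such that
\[\pm\sum_{e\in F}g_eL_e\preceq18\,t^{-1/256}L_S\,.\]
Suppose in addition that there is a subspace $X$ of codimension $O(n/\sqrt t)$ such that all but $O(n/\sqrt t)$ edges $e\in F$ satisfy $L_e\preceq t^{-1/4}L_S$ on $X$. Then, for uniformly random $\sigma$, almost certainly $g$ and $\sigma$ differ in $O(nt^{-1/64})$ entries.
\end{lemma}

\begin{proof}
Let $\eta=t^{-1/64}$ and $\theta=\eta^{1/4}=t^{-1/256}$. We form blocks $P$ of edges, each held by one machine together with a matrix $N_P\succeq L_P$, where $L_P=\sum_{e\in P}L_e$. An edge $e\in P$ is \emph{settled} in $P$ if $\tau(L_e;N_P)\le\eta$. Settled edges take no part in later blocks.
\begin{enumerate}[itemsep=1ex]
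\item Repeat six times: partition the unsettled edges of $F$ by Lemma~\ref{lem:blocks} with $b=1$, and take $N_P=L_P$. By Lemma~\ref{lem:lev}(a), a block that touches $h$ vertices leaves at most $h/\eta$ edges unsettled. Thus $nd$ unsettled edges become $O(n\sqrt d/\eta)$, and after six repetitions $O(nt^{1/64}\eta^{-2})=O(n\eta^{-3})$ remain.
\item Apply six sparsification steps with $b=1$ and $\delta=1/20$ to $S$. This gives a graph $S'$ with $\mu=O(n/\eta)$ edges and $\frac12L_S\preceq L_{S'}\preceq2L_S$. Compute a maximum spanning forest $B$ of $S'$, and send it to all machines.
\item Divide the unsettled edges into $D=O(\eta^{-3})$ blocks of at most $n$ edges, and take $N_P=L_P+L_B/D$.
\item For each block $P$ of steps 1 and 3, choose values $g_e\in\{-1,0,1\}$ for the edges settled in $P$ so that their sum satisfies $\pm\sum g_eL_e\preceq2\theta N_P$. The zero vector is feasible; choose a feasible vector that differs from $\sigma$ in the fewest entries. Set $g_e=0$ for edges that were never settled.
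\end{enumerate}
The matrices $N_P$ sum to at most $7L_S+L_B\preceq9L_S$, which proves the first claim.

For the second claim, we may assume that $t$ exceeds a large constant, since otherwise $|F|=O(nt^{-1/64})$. Steps 1--3 do not look at $\sigma$. Apply Lemma~\ref{lem:barrier}(a) with $q=256$ to the settled edges of each block. It shows that the expected number of settled edges with $g_e\ne\sigma_e$ is $O(nt\cdot\eta^{128})=O(n/t)$. This number is the Hamming distance from the signs of the settled edges to a fixed set, so concentration applies to it.

It remains to count the edges that are never settled. The endpoints of an edge of $S'$ are joined in $B$ by a path of edges that are at least as heavy. Apply Lemma~\ref{lem:ground} to $B$ with $k=\eta^{-5}$. By Markov's inequality, there is a subspace of codimension at most $3n/k$ on which the leverages in $L_B$ of the edges of $S'$ sum to at most $6k\mu$. Lemma~\ref{lem:lev}(b) with $r=n/k$ then gives a subspace $X'$ of codimension at most $4n\eta^5$ on which
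\[L_{S'}\preceq(6k^2\mu/n)L_B\preceq O(\eta^{-11})L_B\,.\]
The subspace $X\cap X'$ has codimension $O(n\eta^5)$. Consider an edge $e$ in a block $P$ of step 3, other than the $O(n/\sqrt t)$ exceptions in the hypothesis. On $X\cap X'$ we have
\[L_e\preceq\eta^{16}L_S\preceq O(\eta^5)L_B\preceq O(\eta^2)N_P\preceq(\eta/2)N_P\,.\]
If $e$ is not settled, then restricting to this subspace lowers its leverage in $N_P$ by more than $\eta/2$. By Lemma~\ref{lem:lev}(a), each block has $O(n\eta^4)$ such edges. In total, $O(Dn\eta^4+n/\sqrt t)=O(n\eta)$ edges are never settled.
\end{proof}

\subsection{Repairing all halvings at once}

Fix admissible rates and a power of two $t_0$ with $1\le t_0<Q$. The \emph{levels} are the powers of two $t$ with $t_0\le t\le Q$, and sums over $t$ range over levels. A seed defines a sample $y^t\in\mathbb Z^E$ at each level by
\[y^t_e=\begin{cases}1/\min(1,tp_e)&\text{if }\xi_e\le Qtp_e\,,\\0&\text{otherwise.}\end{cases}\]
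We have $y^Q=\mathbf 1$, and $\E\,y^t=\mathbf 1$ for a random seed.

\begin{definition}
A \emph{trimming} is a rule that gives an edge set $R_t$ for each level, such that $R_t$ is determined by $G$, $y^t$ and $\chi$, the set $R_Q$ is empty, and almost certainly $|R_t|=O(n/t)$. We write $\hat y^t$ for $y^t$ with its entries in $R_t$ set to zero.
\end{definition}

\begin{lemma}\label{lem:chain}
Given a seed and the sets $R_t$ of a trimming, $O(Q\log Q)$ machines can in $O(1)$ steps either reject the seed, or accept it and compute for every level $u$ a vector $x^u\in\mathbb Z^E$ with
\[\pm\bigl(L(x^u)-L(\hat y^u)\bigr)\preceq\Err\,,\qquad\text{where }\Err=\sum_{t<Q}\alpha_tL(\hat y^{2t})\text{ and }\alpha_t=18\,t^{-1/256}\,.\]
The vectors $x^u$ have $O(nt_0)$ non-zero entries, and are jointly described by $O(nt_0)$ words. A random seed is almost certainly accepted.
\end{lemma}

\begin{proof}
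Reject if some $y^t$ has more than $81nt$ non-zero entries. By concentration, almost certainly none does. Then do the following for all levels $t<Q$ in parallel.

Let $S$ be the graph with Laplacian $L(\hat y^{2t})$, and let $F$ consist of its edges with $2tp_e\le1$. For $e\in F$, let $\sigma_e=1$ if $y^t_e\ne0$ and $\sigma_e=-1$ otherwise, so that $y^t_e=(1+\sigma_e)y^{2t}_e$. The other edges of $S$ have $y^t_e=y^{2t}_e=1$. Compute $g$ by Lemma~\ref{lem:repair}, extend it by zeros to $E$, and define
\[z^t_e=(1+g_e)\hat y^{2t}_e-\hat y^t_e\,.\]
Then
\[\pm\bigl(L(\hat y^t)+L(z^t)-L(\hat y^{2t})\bigr)\preceq\alpha_tL(\hat y^{2t})\,.\]
Summing these inequalities, we see that $x^u=\hat y^{t_0}+\sum_{t<u}z^t$ satisfies the claimed error bound.

We accept if the vectors $z^t$ have at most $C'n$ non-zero entries in total, for a sufficiently large constant $C'$. An entry $z^t_e$ can be non-zero only if $e\in R_t\cup R_{2t}$, or if $e\in F$ and $g_e\ne\sigma_e$. Conditioned on $y^{2t}$ and $\chi$, the pair $(S,F)$ is fixed and $\sigma$ is uniform. Since $\sum_tnt^{-1/64}=O(n)$, it only remains to show that $(S,F)$ almost certainly satisfies the additional hypothesis of Lemma~\ref{lem:repair}.

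Work on the image of $L$, and let $A_e=L^{-1/2}L_eL^{-1/2}$, which has trace $\tau_e$. Let $E'$ be the set of edges with $\tau_e\le\sqrt t\,p_e$. Then
\[\sum_ey^{2t}_eA_e\succeq I-\sum_{e\notin E'}A_e+\sum_{e\in E'}(y^{2t}_e-1)A_e\,.\]
By admissibility, the first sum on the right has trace at most $8n/\sqrt t$. The second has expected squared Frobenius norm at most $\sum_{e\in E'}\tau_e^2/(2tp_e)\le n/(2\sqrt t)$. Counting their eigenvalues of magnitude above $1/4$, we find that the left-hand side has in expectation at most $40n/\sqrt t$ eigenvalues below $1/2$. A rank-one change alters this count by at most one. The count is therefore concentrated, and deleting $R_{2t}$ increases it by at most $|R_{2t}|$. Almost certainly, then, $L\preceq2L_S$ on a subspace $X\subseteq\R^V$ of codimension $O(n/\sqrt t)$.

Finally, by admissibility, the rates of the edges with $\tau_e>t^{3/4}p_e$ sum to at most $8nt^{-3/2}$. By concentration, almost certainly only $O(n/\sqrt t)$ of these edges lie in $F$. Every other $e\in F$ satisfies, on $X$,
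\[y^{2t}_eL_e\preceq\frac{\tau_e}{2tp_e}L\preceq\frac12t^{-1/4}L\preceq t^{-1/4}L_S\,.\qedhere\]
\end{proof}

\subsection{Controlling the error}

We have $L(\hat y^Q)=L$, so Lemma~\ref{lem:chain} approximates $L$ with error $\Err$. Without trimming, $\Err$ need not be small relative to $L$ for any seed in our list. It is bounded on average over the list, however, and this lets us construct a trimming.

\begin{lemma}\label{lem:upper}
In $O(1)$ steps, $O(TQ\log Q)$ machines can compute
\begin{enumerate}[label=(\alph*)]
\item a non-empty family $\U$ of at most $T$ matrices, each described by $O(n)$ words, such that $U\succeq L$ for every $U\in\U$, and the average of $\U$ is at most $9L$; and
\item admissible rates with $p_e\ge\tau_e$ for every edge.
\end{enumerate}
\end{lemma}

\begin{proof}
Use the rates of Lemma~\ref{lem:rates}, take all $R_t$ empty, and let $t_0$ be a constant for which $\sum_t\alpha_t\le1/2$. Run Lemma~\ref{lem:chain} on all seeds of a list given by Lemma~\ref{lem:seeds}. For each accepted seed, define
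\[\Err'=\sum_{t<Q}\alpha_tL(x^{2t})\qquad\text{and}\qquad U=L(x^Q)+2\Err'\,.\]
The vectors $x^u$ and the weights of their edges describe $U$ in $O(n)$ words. We have $\pm(\Err'-\Err)\preceq\Err/2$, and therefore $L\preceq U\preceq L+4\Err$. By Lemma~\ref{lem:seeds}(b), each $y^{2t}_e$ has average at most $2$ over the list, and hence at most $4$ over the accepted seeds. The average of $\Err$ is thus at most $2L$, which proves (a).

The matrices $U$ have the same kernel as $L$, and $\tau(L_e;U)=\operatorname{tr}(U^{-1}L_e)$ is a convex function of $U$, where the inverse is taken on the image of $L$. Hence the average of $\tau(L_e;U)$ over $\U$ lies between $\tau_e/9$ and $\tau_e$. A machine that holds $U$ and $n$ edges can compute their leverages. Round each leverage up to a multiple of $1/Q$, let $h_e$ be the average of the rounded values, and let $p_e$ be the least power of two that is at least $\min(1,9h_e)$. Then $p_e\ge\max(\tau_e,1/Q)$ and $\sum_ep_e\le18\sum_e(\tau_e+1/Q)\le36n$, which proves (b).
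\end{proof}

\begin{lemma}\label{lem:trim}
For the rates of Lemma~\ref{lem:upper}(b), there is a trimming such that $L(\hat y^t)\preceq55\,t^{1/512}L$ for every seed and every level. Given a seed, $O(TQ)$ machines can in $O(1)$ steps either compute its sets $R_t$ or reject it. A random seed is almost certainly not rejected.
\end{lemma}

\begin{proof}
Fix a level $t<Q$ and let $\kappa=t^{1/512}$. Divide the edges with $tp_e<1$ and $y^t_e\ne0$ into $t$ groups according to $\chi_e\bmod t$. An edge with $tp_e<1$ lands in a given group with probability $p_e$, and then has $ty^t_e=1/p_e$. For each group $K$ and each $U\in\U$, choose a smallest set $J_{K,U}\subseteq K$ such that
\begin{equation}\label{eq:thin}
\sum_{e\in K\setminus J_{K,U}}ty^t_eL_e\preceq(\kappa+2)U\,.
\end{equation}
Put an edge $e\in K$ in $R_t$ if it belongs to $J_{K,U}$ for at least half of the matrices $U$. With ties broken lexicographically, $R_t$ is determined by $G$, $y^t$ and $\chi$.

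To compute $R_t$, we reject the seed if a group has more than $81n$ edges, which almost certainly does not happen. Otherwise one machine handles each pair $(K,U)$. Over all levels, there are at most $TQ$ such pairs.

Averaging~\eqref{eq:thin} over $\U$ gives $\sum_{e\in K\setminus R_t}ty^t_eL_e\preceq18(\kappa+2)L$. Now average over the $t$ groups, and add the edges with $tp_e\ge1$, which contribute at most $L$. We obtain $L(\hat y^t)\preceq(18\kappa+37)L\preceq55\kappa L$.

To bound $|R_t|$, let $j_K$ be the least number of deletions from $K$ that achieves~\eqref{eq:thin} with $L$ in place of $U$. Since $U\succeq L$, we have $|J_{K,U}|\le j_K$, and so $|R_t|\le2\sum_Kj_K$. Lemma~\ref{lem:barrier}(b) with $q=1024$ gives $\E\sum_Kj_K=O(tn\kappa^{-1024})=O(n/t)$. Adding an edge to a group increases $j_K$ by $0$ or $1$, so changing one pair $(\xi_e,\chi_e)$ changes $\sum_Kj_K$ by at most $1$. By concentration, almost certainly $|R_t|=O(n/t)$.
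\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Let $t_0=\Theta(\eps^{-512})$ be a power of two, with a sufficiently large implied constant. If $t_0\ge Q$, we output $x=\mathbf 1$. Otherwise, compute $\U$ and the new rates by Lemma~\ref{lem:upper}.

Consider the algorithm that applies Lemma~\ref{lem:trim} and then Lemma~\ref{lem:chain} to a seed. It almost certainly accepts a random seed, so Lemma~\ref{lem:seeds} provides a list for it. Run it on all seeds of this list in parallel, and output the vector $x=x^Q$ of the first accepted seed. This vector has $O(nt_0)$ non-zero entries, and
\[\pm(L(x)-L)\preceq\sum_{t<Q}18\,t^{-1/256}\cdot55\,(2t)^{1/512}L\preceq O\bigl(t_0^{-1/512}\bigr)L\preceq\eps L\,.\]
The whole computation takes $O(1)$ steps and uses $O(T^2Q)=O(n^{0.21})\le n^{1/4}$ machines.
\end{proof}

\end{document}
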